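# A Short Proof of Strong Duality for Constrained POMDPs with Multiple Cooperative Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the strong duality theorem of Khan and Subramanian for decentralized constrained POMDPs with discounted costs. The state space is general, observations are countable, actions are finite, the constraint costs are bounded, and the objective cost is only bounded from below. With $K$ constraints, we minimize a quadratic penalty over mixtures of $K+1$ policy-profiles. The first-order condition is a single inequality, from which strong duality, an optimal mixture and a saddle point all follow. No minimax theorem, separation theorem or weak convergence of measures is used. For the saddle point, the mixture in Slater's condition is taken to have finite objective cost. The original statement omits this requirement, and an example shows that the statement is false without it.

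## I. Introduction

Constrained Markov decision processes (MDPs) describe a controller that minimizes one long-run cost while keeping several others within budget. Lagrangian duality replaces the budgets by prices and is the basis of primal-dual algorithms. When control is shared by a team whose members have different partial observations, the model is a cooperative multi-agent constrained partially observable MDP, or MA-C-POMDP. Khan and Subramanian [1, Theorem 1] proved strong duality for this model when the team may draw its policy-profile jointly at random. This paper gives a short proof of their theorem.

### A. Related Work

*1) Single-Agent Settings:* The occupation-measure theory of constrained MDPs is presented in [4]. With $K$ constraints, optimal solutions can often be found among mixtures of $K+1$ policies; see [5], [6] and their references.

*2) Multi-Agent Settings:* The closest work is [1]. Its proof makes the space of all mixtures compact through Prokhorov's theorem, and then lifts lower semi-continuity from policy-profiles to mixtures. It concludes with a minimax theorem for functions that may equal $+\infty$, established through five lemmas and hyperplane separation. The saddle point is referred to general multiplier theory.

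The companion paper [2] follows the same route, and these are the only proofs we have seen. Both [2] and an early version of [1] state the result without joint randomization. As noted in [3], duality can fail in that setting. We treat the version of [1] formulated over joint mixtures.

*3) Penalty Methods:* The quadratic penalty goes back to Courant [7]. Obtaining multipliers as limits of scaled constraint violations is the method of Beltrami [8] and McShane [9]; see [10] for convex programs.

### B. Contribution

Our proof rests on one observation: *no limit of general mixtures is needed.*

1. A mixture of $K+1$ policy-profiles is described by a point in a countable product of simplices. Its costs are series of non-negative polynomials in the coordinates, so the penalized cost has a minimizer.
2. By linear dependence, adding one more profile cannot improve this minimizer.
3. Differentiating in the weight of the added profile gives an inequality for every profile, and integration extends it to every mixture.

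This inequality, (5) below, replaces the compactness and semi-continuity arguments on the space of measures, the minimax theorem, and the appeal to multiplier theory. The only facts quoted are the textbook ones in Appendix A. The proof also shows that a finite optimal value is attained with at most $K+1$ profiles, which is not part of the theorem in [1].

The individual devices are classical. Besides the penalty method, we use Carathéodory's elimination argument and the factorization of path probabilities familiar from the sequence form [11], which also appears in [3, Eq. (5)]. The contribution is their combination into a direct proof, together with the correction described in Remark 1.

### C. Organization

Sections II and III set up the model and the constrained problem. Section IV contains the theorem and its complete proof, and Section V concludes. Appendix A lists the standard facts used, and Appendix B gives the counterexample.

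### D. Notation

- We write $[N]=\{1,\dots,N\}$ and $o_{1:t}=(o_1,\dots,o_t)$. Superscripts in parentheses index agents.
- Inequalities between vectors and the positive part $y^+=\max(y,0)$ are understood coordinate by coordinate. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector.
- $\mathcal M_1(\mathcal W)$ is the set of Borel probability measures on $\mathcal W$, and $\delta_w$ is the point mass at $w$.
- We use the convention $0\cdot\infty=0$.

## II. Model

The model is that of [1], with $N$ agents, $K$ constraints and a discount factor $\alpha\in(0,1)$.

- **State Process:** The hidden state $S_t$ takes values in a topological space $\mathcal S$, equipped with its Borel sets.

- **Joint-Observation Process:** The observation $O_t=(O_t^{(0)},\dots,O_t^{(N)})$ takes values in a countable set. Everyone sees $O_t^{(0)}$, while $O_t^{(n)}$ is private to agent $n\in[N]$.

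- **Joint-Action Process:** Agent $n$ picks $A_t^{(n)}$ from a finite set $\mathcal A^{(n)}$, and $A_t=(A_t^{(1)},\dots,A_t^{(N)})$.

- **Transition-law and Initial Distribution:** The pair $(S_1,O_1)$ has law $P_1$. Given the past up to time $t$, with $S_t=s$ and $A_t=a$, the event $\{S_{t+1}\in B,\ O_{t+1}=o\}$ has probability $P_{saBo}$, where $P$ is a stochastic kernel.

- **Immediate-costs:** The objective cost $c(s,a)\in\mathbb R$ and the constraint cost $d(s,a)\in\mathbb R^K$ are measurable functions.

- **Space of Policy-Profiles:** At time $t$, agent $n$ knows the common history $h_t^{(0)}=o^{(0)}_{1:t}$ and its private history $h_t^{(n)}=(o^{(n)}_{1:t},a^{(n)}_{1:t-1})$. A behavioral policy-profile $u\in\mathcal U$ specifies a distribution $u_t^{(n)}(\cdot\mid h_t^{(0)},h_t^{(n)})$ on $\mathcal A^{(n)}$ for every agent, time and history. The agents sample from these distributions independently.

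- **Decision Process:** A profile $u$ determines a law $\mathbb P^u$ of the process and the discounted costs
$$
C(u)=\mathbb E^u\Big[\sum_{t\ge1}\alpha^{t-1}c(S_t,A_t)\Big],\qquad
D(u)=\mathbb E^u\Big[\sum_{t\ge1}\alpha^{t-1}d(S_t,A_t)\Big].
$$

**Assumption 1.** The function $c$ is bounded from below, and $d$ is bounded.

Thus $D$ is bounded, while $C$ is bounded from below and may equal $+\infty$.

## III. Optimization Problem

There are countably many histories, so $\mathcal U$ is a countable product of finite-dimensional simplices. We give it the product topology, for which $C$ and $D$ are Borel (Lemma 4). A *mixture* is an element $\mu\in\mathcal M_1(\mathcal U)$, and its costs are
$$
\widehat C(\mu)=\int C\,d\mu,\qquad \widehat D(\mu)=\int D\,d\mu .
$$
No topology on $\mathcal M_1(\mathcal U)$ will be needed.

Fix a budget $\breve D\in\mathbb R^K$, and call $\mu$ *feasible* if $\widehat D(\mu)\le\breve D$. The team's optimal value is
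$$
\underline C=\inf\{\widehat C(\mu):\mu\text{ is feasible}\},\qquad \inf\emptyset=\infty. \tag{MA-C-POMDP}
$$
If $\underline C<\infty$, a mixture is *optimal* when it is feasible and has objective cost $\underline C$. If $\underline C=\infty$, every mixture is called optimal.

**Assumption 2 (Slater's Condition).** Some mixture $\bar\mu$ with $\widehat C(\bar\mu)<\infty$ satisfies $\widehat D(\bar\mu)\le\breve D-\zeta\mathbf 1$ for some $\zeta>0$.

**Remark 1.** Two points about infinite costs are not spelled out in [1]. First, the requirement $\widehat C(\bar\mu)<\infty$ is not written there. Second, the convention that every mixture is optimal is stated only for an empty feasible set. Neither point matters when $c$ is bounded. In general, part (d) below is false without the requirement, and part (b) is false without the wider convention; see Appendix B. Remark 2 shows that our proof also covers every other instance in which the conclusion of (d) is true.

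## IV. Characterization of Strong Duality

For $\lambda\in\mathcal Y=[0,\infty)^K$, define
$$
L(u,\lambda)=C(u)+\langle\lambda,D(u)-\breve D\rangle,\qquad
\widehat L(\mu,\lambda)=\int L(u,\lambda)\,\mu(du).
$$
Below, $\mu$ ranges over $\mathcal M_1(\mathcal U)$ and $\lambda$ over $\mathcal Y$.

**Theorem 1 (Strong Duality and Existence of Saddle Point).** *Let Assumption 1 hold.*

*(a) We have $\underline C=\inf_\mu\sup_\lambda\widehat L(\mu,\lambda)$.*

*(b) The optimal mixtures are exactly those $\mu^\star$ for which $\sup_\lambda\widehat L(\mu^\star,\lambda)=\underline C$.*

*(c) There is no duality gap:*
$$
\underline C=\inf_\mu\sup_\lambda\widehat L(\mu,\lambda)=\sup_\lambda\inf_\mu\widehat L(\mu,\lambda). \tag{1}
$$
*An optimal mixture $\mu^\star$ exists. If $\underline C<\infty$, it can be chosen to be supported on at most $K+1$ profiles.*

*(d) Under Assumption 2, there is also $\lambda^\star\in\mathcal Y$ such that*
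$$
\widehat L(\mu^\star,\lambda)\le\widehat L(\mu^\star,\lambda^\star)=\underline C\le\widehat L(\mu,\lambda^\star)\quad\text{for all }\mu,\lambda, \tag{2}
$$
*and*
$$
\langle\lambda^\star,\widehat D(\mu^\star)-\breve D\rangle=0. \tag{3}
$$

For the rest of this section we assume that $c\ge0$ and $d\ge0$. This loses nothing. Adding a constant to $c$ shifts $\widehat L$ and $\underline C$ equally, and adding a vector $\kappa$ to $d$ is offset by adding $\kappa/(1-\alpha)$ to $\breve D$.

Write $r(\mu)=(\widehat D(\mu)-\breve D)^+$ for the constraint violation. Let $\Delta$ be the simplex of probability vectors $p=(p_0,\dots,p_K)$, and put
$$
\mathcal X=\Delta\times\mathcal U^{K+1},\qquad
\mu[x]=\sum_{j=0}^Kp_j\delta_{u^j}\quad\text{for }x=(p,u^0,\dots,u^K)\in\mathcal X .
$$
As a countable product of simplices, $\mathcal X$ is compact and metrizable.

*Proof of Theorem 1.*

**(a)** Since $\widehat L$ is affine in $\lambda\ge0$,
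$$
\sup_\lambda\widehat L(\mu,\lambda)=
\begin{cases}\widehat C(\mu)&\text{if $\mu$ is feasible},\\ \infty&\text{otherwise}.\end{cases} \tag{4}
$$
Take the infimum over $\mu$.

**(b)** If $\underline C<\infty$, this is (4) and the definition of optimality. If $\underline C=\infty$, every mixture is optimal, and every mixture has supremum $\infty$ by (a).

**(c)** Let $v=\sup_\lambda\inf_\mu\widehat L(\mu,\lambda)$. A sup-inf never exceeds the corresponding inf-sup, so $v\le\underline C$ by (a). If $v=\infty$, then (1) holds and any mixture serves as $\mu^\star$; we take a feasible one if there is one.

Suppose $v<\infty$. Taking $\lambda=0$ shows that some mixture, and hence some profile, has finite objective cost. For each integer $m\ge1$, Lemma 2 then gives $x_m\in\mathcal X$ such that $\mu_m=\mu[x_m]$ and $\lambda_m=m\,r(\mu_m)\in\mathcal Y$ satisfy
$$
\widehat C(\mu_m)+m\|r(\mu_m)\|^2\le\widehat L(\mu,\lambda_m)\quad\text{for every mixture }\mu. \tag{5}
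$$
Taking the infimum over $\mu$ bounds the left side by $v$. Both of its terms are non-negative, so $\widehat C(\mu_m)\le v$ and $r(\mu_m)\to0$.

Pass to a subsequence along which $x_m\to x^\star$, and set $\mu^\star=\mu[x^\star]$. By Lemma 4,
$$
\widehat D_k(\mu^\star)\le\liminf_m\widehat D_k(\mu_m)\le\breve D_k\quad\text{for all }k\in[K].
$$
So $\mu^\star$ is feasible, and Lemma 4 applied to the objective cost gives
$$
\underline C\le\widehat C(\mu^\star)\le\liminf_m\widehat C(\mu_m)\le v\le\underline C. \tag{6}
$$
Equality holds throughout, which proves (c).

**(d)** Here $v\le\widehat C(\bar\mu)<\infty$, so the construction in (c) applies. Taking $\mu=\bar\mu$ in (5) gives
$$
0\le\widehat C(\bar\mu)-\zeta\langle\lambda_m,\mathbf 1\rangle .
$$
Thus $(\lambda_m)$ is bounded, and along a further subsequence it converges to some $\lambda^\star\in\mathcal Y$. Letting $m\to\infty$ in (5) and using (6), we obtain $\underline C\le\widehat L(\mu,\lambda^\star)$ for every $\mu$.

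Feasibility of $\mu^\star$ gives $\widehat L(\mu^\star,\lambda)\le\widehat C(\mu^\star)=\underline C$ for every $\lambda$. At $(\mu^\star,\lambda^\star)$ the two inequalities force $\widehat L(\mu^\star,\lambda^\star)=\widehat C(\mu^\star)=\underline C$. This proves (2) and (3). ∎

**Lemma 2 (Penalty Inequality).** *Suppose that some profile has finite objective cost, and let $m\ge1$. Then there is $x_m\in\mathcal X$ such that (5) holds with $\mu_m=\mu[x_m]$ and $\lambda_m=m\,r(\mu_m)$.*

*Proof.* Consider the penalized cost
$$
\Phi(\mu)=\widehat C(\mu)+\frac m2\|r(\mu)\|^2 .
$$
The scalar function $y\mapsto\frac12(y^+)^2$ is non-decreasing and differentiable, with derivative $y^+$. By Lemma 4, the map $x\mapsto\Phi(\mu[x])$ is therefore lower semi-continuous on the compact space $\mathcal X$. Let $x_m$ be a minimizer. The minimum is finite by hypothesis. By Lemma 3, $\mu_m$ minimizes $\Phi$ among *all* finitely supported mixtures.

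Fix a profile $u$ with $C(u)<\infty$. Along the segment $(1-\theta)\mu_m+\theta\delta_u$, $0\le\theta\le1$, the costs $\widehat C$ and $\widehat D$ are finite and affine in $\theta$. Since $\Phi$ is smallest at $\theta=0$, its right derivative there is non-negative:
$$
C(u)-\widehat C(\mu_m)+\langle\lambda_m,D(u)-\widehat D(\mu_m)\rangle\ge0 .
$$
Rearranging and using $\langle y^+,y\rangle=\|y^+\|^2$, we get
$$
L(u,\lambda_m)\ge\widehat L(\mu_m,\lambda_m)=\widehat C(\mu_m)+m\|r(\mu_m)\|^2 .
$$
This also holds when $C(u)=\infty$. Integrating over $u$ with respect to $\mu$ gives (5). ∎

**Lemma 3 (Reduction to $K+1$ Profiles).** *If $\mu$ is finitely supported and $\widehat C(\mu)<\infty$, then some $x\in\mathcal X$ satisfies $\widehat D(\mu[x])=\widehat D(\mu)$ and $\widehat C(\mu[x])\le\widehat C(\mu)$.*

*Proof.* Write $\mu=\sum_{j=1}^Jp_j\delta_{u^j}$ with all $p_j>0$, so that every $C(u^j)$ is finite. If $J\le K+1$, pad with zero weights. Otherwise the vectors $(1,D(u^j))\in\mathbb R^{K+1}$ are linearly dependent, so some $\gamma\ne0$ satisfies
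$$
\sum_j\gamma_j=0,\qquad\sum_j\gamma_jD(u^j)=0 .
$$
Replacing $\gamma$ by $-\gamma$ if necessary, assume that $\sum_j\gamma_jC(u^j)\le0$. Some $\gamma_j$ is negative, so there is a largest $\theta>0$ with $p+\theta\gamma\ge0$. The weights $p+\theta\gamma$ define a mixture of fewer profiles, with the same $\widehat D$ and no larger $\widehat C$. Repeat until at most $K+1$ profiles remain. ∎

**Lemma 4 (Lower Semi-Continuity of the Costs).** *The functions $C$ and $D_k$ are lower semi-continuous on $\mathcal U$. The functions $x\mapsto\widehat C(\mu[x])$ and $x\mapsto\widehat D_k(\mu[x])$ are lower semi-continuous on $\mathcal X$.*

*Proof.* For each of the countably many finite paths $z=(o_{1:t},a_{1:t})$, set
$$
\pi_z(u)=\prod_{\tau=1}^t\prod_{n=1}^Nu_\tau^{(n)}\big(a_\tau^{(n)}\mid h_\tau^{(0)},h_\tau^{(n)}\big),
$$
where the histories are read from $z$. This is a finite product of coordinates of $u$, so it is continuous. Define finite measures $q_z$ on $\mathcal S$, independent of $u$, by
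$$
q_{(o_1,a_1)}(B)=P_1(B\times\{o_1\}),\qquad
q_{z'}(B)=\int P_{s\,a_tB\,o_{t+1}}\,q_z(ds),
$$
where $z'$ extends $z$ by $(o_{t+1},a_{t+1})$. Then
$$
\mathbb P^u\big(S_t\in B,\ (O_{1:t},A_{1:t})=z\big)=\pi_z(u)\,q_z(B).
$$
For $t=1$ this is the definition of the process. In the step from $t$ to $t+1$, the transition turns $q_z$ into $q_{z'}$. The choice of $a_{t+1}$, whose probability depends only on the histories, turns $\pi_z$ into $\pi_{z'}$.

Put $w_z=\alpha^{t-1}\int c(s,a_t)\,q_z(ds)\in[0,\infty]$. Monotone convergence gives
$$
C(u)=\sum_zw_z\,\pi_z(u),\qquad
\widehat C(\mu[x])=\sum_zw_z\sum_{j=0}^Kp_j\,\pi_z(u^j).
$$
In either series, keeping finitely many terms and replacing $w_z$ by $\min(w_z,M)$, with $M\in\mathbb N$, gives a continuous function. Each series is the supremum of these truncations, so it is lower semi-continuous. The same argument applies with $d_k$ in place of $c$. ∎

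This completes the proof of Theorem 1.

**Remark 2.** The construction finds a saddle point whenever one exists. Suppose that $\underline C<\infty$ and that some $\lambda^\circ\in\mathcal Y$ satisfies $\underline C\le\widehat L(\mu,\lambda^\circ)$ for all $\mu$. Then
$$
\widehat C(\mu_m)+m\|r(\mu_m)\|^2\le\underline C\le\widehat L(\mu_m,\lambda^\circ)\le\widehat C(\mu_m)+\|\lambda^\circ\|\,\|r(\mu_m)\| .
$$
Hence $\|\lambda_m\|\le\|\lambda^\circ\|$, a standard penalty estimate (cf. [10]). Boundedness of $(\lambda_m)$ is all that the rest of the proof of (d) requires. If instead $\underline C=\infty$, then (2) can hold only when $C\equiv\infty$, and in that case $\lambda^\star=0$ works.

## V. Conclusion

Strong duality for cooperative MA-C-POMDPs follows from the first-order condition of a quadratic penalty minimized over mixtures of $K+1$ policy-profiles. When the optimal value is finite, a limit point of the minimizers is an optimal mixture. Under Slater's condition with finite objective cost, a limit point of their scaled constraint violations is an optimal multiplier. The dynamics enter the argument only through the series in Lemma 4.

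## Appendix A. Helpful Facts and Results

Beyond elementary calculus and linear algebra, the proof uses the following facts.

1. A countable product of compact metric spaces is metrizable, and every sequence in it has a convergent subsequence (the diagonal argument).
2. A supremum of continuous functions is lower semi-continuous. For non-negative functions, lower semi-continuity is preserved by finite sums and by applying a continuous non-decreasing function.
3. A lower semi-continuous function with values in $[0,\infty]$ is Borel, and it attains its minimum on a non-empty compact metric space.
4. A series of non-negative measurable functions may be integrated term by term (monotone convergence).

## Appendix B. Slater's Condition with an Infinite Objective Cost

The following example justifies Remark 1. It is not used in the proof of Theorem 1.

**Proposition 1.** *There is a model satisfying Assumption 1, with $N=K=1$ and $\underline C=0$, in which some mixture has $\widehat D(\bar\mu)<\breve D$ but no $\lambda^\star$ satisfies (2).*

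*Proof.* The state is a pair $(I,J)$ of independent positive integers with $\mathbb P(I=i,J=j)=2^{-i-j}$, and it never changes. The agent observes only $I$. The budget is $\breve D=0$, and the costs in state $(i,j)$ are as follows.

| Action | $c$ | $d$ |
|:-:|:-:|:-:|
| $0$ | $0$ | $0$ |
| $1$ | $-1$ | $1/i$ |
| $2$ | $2^j$ | $-1$ |

Assumption 1 holds, and always playing action 2 gives $D=-1/(1-\alpha)<\breve D$.

The actions are independent of $J$, and $\mathbb E[2^J]=\infty$. So any mixture that plays action 2 with positive probability has infinite objective cost. A feasible mixture that almost surely avoids action 2 must almost surely avoid action 1 as well. Hence $\underline C=0$, attained by always playing action 0.

Given $\lambda\ge0$, let $u$ always play action 1 if $I>\lambda$, and always play action 0 otherwise. Then
$$
\widehat L(\delta_u,\lambda)=\frac1{1-\alpha}\sum_{i>\lambda}2^{-i}\Big(\frac\lambda i-1\Big)<0=\underline C .
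$$
So the last inequality in (2) fails for every multiplier. ∎

For the point about part (b), take $\breve D=-1$ in the same model. Feasible mixtures exist, but all of them use action 2, so $\underline C=\infty$. By (4), the infeasible mixtures also satisfy $\sup_\lambda\widehat L(\mu,\lambda)=\underline C$. Part (b) therefore requires calling them optimal.

## References

[1] N. Khan and V. Subramanian, "A strong duality result for constrained POMDPs with multiple cooperative agents," arXiv:2303.14932 (the version formulated over $\mathcal M_1(\mathcal U)$).

[2] N. Khan and V. Subramanian, "Cooperative multi-agent constrained POMDPs: Strong duality and primal-dual reinforcement learning with approximate information states," arXiv:2307.16536, 2023.

[3] N. Khan and V. G. Subramanian, "On equivalence between decentralized policy-profile mixtures and behavioral coordination policies in multi-agent systems," arXiv:2504.12635, 2025.

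[4] E. Altman, *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[5] E. A. Feinberg and U. G. Rothblum, "Splitting randomized stationary policies in total-reward Markov decision processes," *Mathematics of Operations Research*, vol. 37, pp. 129–153, 2012.

[6] A. Piunovskiy and Y. Zhang, "Extreme occupation measures in Markov decision processes with a cemetery," arXiv:2307.03158, 2023.

[7] R. Courant, "Variational methods for the solution of problems of equilibrium and vibrations," *Bulletin of the American Mathematical Society*, vol. 49, pp. 1–23, 1943.

[8] E. J. Beltrami, "A constructive proof of the Kuhn–Tucker multiplier rule," *Journal of Mathematical Analysis and Applications*, vol. 26, pp. 297–306, 1969.

[9] E. J. McShane, "The Lagrange multiplier rule," *American Mathematical Monthly*, vol. 80, pp. 922–925, 1973.

[10] D. P. Bertsekas, A. E. Ozdaglar, and P. Tseng, "Enhanced Fritz John conditions for convex programming," *SIAM Journal on Optimization*, vol. 16, pp. 766–797, 2006.

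[11] R. Aras and A. Dutech, "An investigation into mathematical programming for finite horizon decentralized POMDPs," *Journal of Artificial Intelligence Research*, vol. 37, pp. 329–396, 2010.
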